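# Sharp Smoothness Thresholds for the White Noise Approximation of Densities with a Discontinuous Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider densities on $[0,1]^d$ that are bounded away from zero and have Hölder smoothness $s\ge\nu+1$ on either side of an unknown Lipschitz graph. Across the graph, derivatives of order below $\nu$ are continuous and the $\nu$th may jump. We determine exactly when sampling from such a density is asymptotically equivalent, in Le Cam's sense, to observing its square root in Gaussian white noise. For $\nu=0$ it never is. For $\nu\ge1$ it is if and only if $s>\max\{d/2,\,d(d-1)/(4\nu+2)\}$. If the jump is required to exceed a small positive constant, the threshold becomes $\max\{d/2,\,(d^2-3)/(d+3)\}$ for $\nu=1$ and $d/2$ for $\nu\ge2$. In that case we also find the exact exponent of the Le Cam distance.

*Keywords.* Asymptotic equivalence, change surface, density derivative, Le Cam distance, piecewise smooth density.

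*AMS subject classifications.* Primary 62B15; Secondary 62G07, 62G20.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $[0,1]^d$ whose $\nu$th derivative jumps at an unknown place. For $d=1$, Huh (2002) estimated the location and the size of the jump with one-sided kernels. That paper works with Gaussian limit processes, and notes that its rates agree with those of the corresponding regression problem. Optimal rates for such problems have since been derived in Gaussian white noise (Goldenshluger, Tsybakov and Zeevi, 2006). The underlying question is whether the density problem and the Gaussian problem are asymptotically the same experiment. If they are, every estimator, test and confidence set for the discontinuity can be carried from one to the other.

For $d=1$, Nussbaum (1996) proved equivalence for densities bounded away from zero with Hölder smoothness above $1/2$. This covers $d=1$, $\nu\ge1$. Brown and Zhang (1998) showed that $1/2$ is sharp, Brown et al. (2004) gave explicit maps, and Ray and Schmidt-Hieber (2018) found the order of the Le Cam distance for smoothness in $(1/2,1]$. A jump in $f$ itself leads to Poisson limits (Chernoff and Rubin, 1956).

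In dimension $d$, Reiss (2008) proved equivalence of Gaussian regression and white noise above smoothness $d/2$. Ray and Schmidt-Hieber (2018) note that the same threshold is expected for smooth densities. Results of this type do not answer our question. A density with a jump in its $\nu$th derivative has global Hölder smoothness only $\nu$, however smooth its pieces are.

We use the model of Huh (2002), with the point replaced by a graph as in Korostelev and Tsybakov (1993). Write $x=(x',x_d)$, fix an integer $\nu\ge0$ and a real $s\ge\nu+1$, and put $r=\lceil s\rceil$. Let $\|g\|_s$ be the largest of the suprema of $|\partial^\alpha g|$, $|\alpha|<r$, and the Hölder constants of order $s-r+1$ of $\partial^\alpha g$, $|\alpha|=r-1$. Fix $L\ge2$ and $0<\Delta_*\le1/8$.

**(A.1)** The density satisfies $f\ge1/L$. There are a 1-Lipschitz function $\tau:[0,1]^{d-1}\to[1/4,3/4]$ and functions $f_\pm$ on $[0,1]^d$ with $\|f_\pm\|_s\le L$, such that $f=f_-$ where $x_d\le\tau(x')$ and $f=f_+$ elsewhere.

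**(A.2)** The difference $D=f_+-f_-$ satisfies $\partial_d^jD=0$ on the graph $\Gamma$ of $\tau$, for $0\le j<\nu$.

**(A.3)** The jump size $\Delta_\nu=\partial_d^\nu D$ is at least $\Delta_*$ everywhere on $\Gamma$.

Let $\mathcal F_\nu$ be the class given by (A.1) and (A.2), and let $\mathcal F_\nu^+$ be its subclass satisfying (A.3). The first is the natural class for testing whether a discontinuity exists, and the second for locating it. The setting of Huh (2002) corresponds to $d=1$ and $s=\nu+1$.

We find the equivalence threshold of both classes for all $d$ and $\nu$. For $\nu\ge1$ their members can be estimated in $L_2$ as fast as $s$-smooth densities, up to a logarithm. One might therefore expect the threshold $d/2$. This is false in general: for $\mathcal F_\nu$ the threshold grows like $d^2$. Roughly, the data cannot resolve the local position and tilt of $\Gamma$. The likelihood as a function of these $d$ parameters is rough enough to reveal the individual observations, and white noise cannot imitate them.

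Section 2 states the results, Section 3 gives numerical values of the thresholds, and Section 4 contains the proofs.

## 2. Thresholds for Asymptotic Equivalence

Let $\mathcal D_n$ be the experiment of observing $X_1,\dots,X_n$, and let $\mathcal G_n$ be that of observing
$$dY(x)=2\sqrt{f(x)}\,dx+n^{-1/2}dW(x),\qquad x\in[0,1]^d,$$
where $W$ is standard white noise. The deficiency of $(P_f)$ with respect to $(Q_f)$ is $\inf_K\sup_f\sup_B|KP_f(B)-Q_f(B)|$, the infimum being over Markov kernels. The Le Cam distance $\mathcal L\in[0,1]$ is the larger of the two deficiencies.

We write $\mathcal L_n(\mathcal F)=\mathcal L(\mathcal D_n,\mathcal G_n)$ when the parameter set is $\mathcal F$. For any loss with values in $[0,1]$, a risk function attainable in one experiment can be reproduced in the other up to $\mathcal L_n(\mathcal F)$; see Le Cam and Yang (2000).

**Theorem 2.1.** *Let $d\ge1$ and $s\ge\nu+1$.*

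(i) *If $\nu\ge1$, then $\mathcal L_n(\mathcal F_\nu)\to0$ if and only if*
$$s>\max\Big\{\frac d2,\ \frac{d(d-1)}{4\nu+2}\Big\}.$$

(ii) *If $\nu=1$, then $\mathcal L_n(\mathcal F_1^+)\to0$ if and only if*
$$s>\max\Big\{\frac d2,\ \frac{d^2-3}{d+3}\Big\}.$$

(iii) *If $\nu\ge2$, then $\mathcal L_n(\mathcal F_\nu^+)\to0$ if and only if $s>d/2$.*

(iv) *If $\nu=0$, then $\mathcal L_n(\mathcal F_0)$ and $\mathcal L_n(\mathcal F_0^+)$ have positive lower limits.*

*In (i)–(iii), the distance tends to $1$ when $s$ is strictly below the threshold.*

Part (iv) is essentially classical and is included for completeness. Substituting in (i)–(iii) gives the following.

**Corollary 2.1.** *Let $\nu\ge1$, and consider either class. If $d\le3$, equivalence holds for every $s\ge\nu+1$. If $s=\nu+1$, it holds if and only if $d\le2\nu+1$.*

The next theorem concerns the speed of the approximation. For $\nu\ge1$ define
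$$\kappa=\begin{cases}\min\{2s-d,\ 2s(2\nu+1)/d-d+1\},&\mathcal F=\mathcal F_\nu,\\ \min\{2s-d,\ s-d+3(s+1)/d\},&\mathcal F=\mathcal F_1^+,\\ 2s-d,&\mathcal F=\mathcal F_\nu^+,\ \nu\ge2.\end{cases}\tag{2.1}$$
The conditions in Theorem 2.1 say that $\kappa>0$.

**Theorem 2.2.** *Let $\nu\ge1$, $s\ge\nu+1$ and $\kappa>0$.*

(i) *For $\mathcal F_\nu^+$ we have $\mathcal L_n(\mathcal F_\nu^+)=n^{-\kappa/(4s+2d)+o(1)}$.*

(ii) *For $\mathcal F_\nu$, the number $\kappa'=\{(2\nu+2)(2s+1)-d(d-1)\}/(2\nu+2+d)$ is positive, and*
$$n^{-\kappa/(4s+2d)-o(1)}\le\mathcal L_n(\mathcal F_\nu)\le n^{-\min(\kappa,\kappa')/(4s+2d)+o(1)}.$$

The bounds in (ii) agree when $\kappa\le\kappa'$, for example when $s=\nu+1$. We do not determine the exponent for $\mathcal F_\nu$ when $\kappa'<\kappa$.

## 3. Numerical Values

Table 3.1 evaluates the thresholds of Theorem 2.1. A jump in the first derivative raises the threshold above $d/2$ from dimension five on.

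For example, take $d=6$, $\nu=1$ and $s=4$. By Lemma 4.1 below, $f$ can be estimated in $L_2$ faster than $n^{-1/4}$ over both classes. Yet the Le Cam distance tends to $0$ over $\mathcal F_1^+$ and to $1$ over $\mathcal F_1$.

TABLE 3.1 *Value that $s$ must exceed, in addition to $s\ge\nu+1$*

| $d$ | 2 | 3 | 4 | 5 | 6 | 8 | 10 | 20 |
|---|---|---|---|---|---|---|---|---|
| $\mathcal F_\nu^+$, $\nu\ge2$ | 1 | 1.5 | 2 | 2.5 | 3 | 4 | 5 | 10 |
| $\mathcal F_1^+$ | 1 | 1.5 | 2 | 2.75 | 3.67 | 5.55 | 7.46 | 17.26 |
| $\mathcal F_2$ | 1 | 1.5 | 2 | 2.5 | 3 | 5.6 | 9 | 38 |
| $\mathcal F_1$ | 1 | 1.5 | 2 | 3.33 | 5 | 9.33 | 15 | 63.33 |

## 4. Proofs

Except in the proof of Theorem 2.1(iv), $\nu\ge1$ and $\mathcal F$ is either class. We take $n$ large. Constants $c,C$ may change from line to line and do not depend on $n$ or on the densities. Let $\mathcal P_n$ be the experiment of observing a Poisson process with intensity $nf$.

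We use two facts about a polynomial $P$ of degree less than $r$. Their constants depend only on $d$ and $r$, and not on the coefficients of $P$.

**(F.1)** For a cube $Q$ and $t>0$, the set $\{x\in Q:|P(x)|\ge t\}$ has at most $C$ connected components (Bochnak, Coste and Roy, 1998).

**(F.2)** The set $\{y\in(0,1)^d:|P(y)|<1\}$ is the union of the images of at most $C$ maps $\phi$ of class $C^r$ on $(0,1)^d$, such that $\phi$, $P\circ\phi$ and their derivatives up to order $r$ are bounded by $C$. This is the Yomdin–Gromov lemma applied to the graph of $P$; see Pila and Wilkie (2006, Section 5).

Taylor's formula and the equivalence of norms on polynomials give a third fact. If $\|g\|_s\le C$ and $B\subset[0,1]^d$ is a cube of side $t$, then within distance $Ct$ of $B$,
$$|\partial^\alpha g|\le Ct^{-|\alpha|}\big(t^s+t^{-d/2}\|g\|_{L_2(B)}\big),\qquad|\alpha|<r.\tag{4.1}$$

The first four lemmas serve the upper bound. For them, put
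$$h=1/\lfloor(n/\log n)^{1/(2s+d)}\rfloor,\qquad\epsilon=h^s,\qquad b=(\log n/n)^{1/(2\nu+2+d)}\le h.$$
For $\mathcal F_\nu$ let $\eta=h$ and $A=\epsilon$. For $\mathcal F_\nu^+$ let $\eta=h^{s-\nu+1}$ and $A=\eta^\nu\le\epsilon$. In both cases let
$$N=n\eta h^{d-1}\in[1,n],\qquad\beta=\max\{0,\,1-(2\nu+1)/d\}.$$
Ignoring null sets, divide $[0,1]^d$ into open cubes $Q$ of side $h$, called blocks. Define
$$\mathcal F(f_0)=\Big\{f\in\mathcal F:\int_Q(f-f_0)^2\le C_0\frac{\log n}n\ \text{ for every block }Q\Big\}.$$
For each $f_0\in\mathcal F$ we fix a representation as in (A.1), and mark its ingredients by the subscript $0$.

**Lemma 4.1.** *Let $C_0$ be large enough and $m\ge n/4$. In each of $\mathcal D_m,\mathcal P_m,\mathcal G_m$ there is an estimator $\hat f$, taking finitely many values in $\mathcal F$, with $P_f\{f\notin\mathcal F(\hat f)\}\le1/n$ for all $f\in\mathcal F$. Moreover, $\mathcal L(\mathcal D_n,\mathcal P_n)\le C\epsilon$.*

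*Proof.* On a block $Q$, choose $q_\pm$ from a fixed set of at most $n^C$ polynomials of degree less than $r$ so that $|f_\pm-q_\pm|<C_1\epsilon$. Since $D=0$ on $\Gamma$, the set $\{|q_+-q_-|\ge2C_1\epsilon\}$ misses $\Gamma$. On each of its components $f$ therefore equals one of $f_\pm$. Off this set, $|f-q_-|\le3C_1\epsilon$. By (F.1), the restrictions of $\mathcal F$ to $Q$ have a $C\epsilon$-net in supremum norm with at most $n^C$ elements. We truncate these elements to $[1/L,L]$.

Let $\hat g_Q$ minimize $\int_Qg^2-2m^{-1}\sum_{X_i\in Q}g(X_i)$ over the net, and let $g^*$ be the element nearest to $f$. With norms in $L_2(Q)$, and with $Z$ the centred version of $m^{-1}\sum_i\delta_{X_i}$,
$$\|\hat g_Q-f\|^2\le\|g^*-f\|^2+2Z(\hat g_Q-g^*).$$
By Bernstein's inequality, with probability at least $1-1/n$,
$$|Z(g-g^*)|\le C\big\{\|g-g^*\|\sqrt{\log n/n}+\log n/n\big\}$$
for all $g$ and $Q$. As $h^d\epsilon^2\le C\log n/n$, this gives $\|\hat g_Q-f\|^2\le C\log n/n$ for all $Q$. In $\mathcal G_m$ the same argument applies to square roots. Let $\hat f$ be a member of $\mathcal F$ within this distance of every $\hat g_Q$, or a fixed member if there is none.

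For the last claim we insert artificial observations, as in Low and Zhou (2007) and Ray and Schmidt-Hieber (2018). Given $m\ge n/2$ observations, compute $\hat f$ from the first $\lceil n/4\rceil$. Insert one draw from $\hat f$ at a uniformly random position among the remaining $l\ge n/5$. The likelihood ratio of these $l+1$ points relative to a true sample is the average of $\hat f/f$ over them. Its variance is at most $C\|\hat f-f\|_2^2/n$. Hence $\mathcal L(\mathcal D_m,\mathcal D_{m+1})\le C\epsilon/\sqrt n$. With $m$ Poisson of mean $n$, the triangle inequality gives
$$\mathcal L(\mathcal D_n,\mathcal P_n)\le C\epsilon\,E|m-n|/\sqrt n+P(m<n/2)\le C\epsilon.\qquad\square$$

**Lemma 4.2.** *Let $f\in\mathcal F(f_0)$, let $Q$ be a block, and put $e_Q=\sup_Q|f-f_0|$.*

(i) *If $\Gamma$ meets $Q$, then $\sup_Q|D|\le C\epsilon$ or $\sup_Q|D-D_0|\le C\epsilon$.*

(ii) *We have $e_Q\le C(\epsilon+b^{\nu+1})$. If $Q$ meets neither $\Gamma$ nor $\Gamma_0$, then $e_Q\le C\epsilon$.*

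(iii) *For $\mathcal F_\nu^+$, we have $|\tau-\tau_0|\le C\eta$ everywhere and $e_Q\le C\epsilon$ for all $Q$.*

*Proof.* Call $g$ *small near* $x$ if $|\partial^\alpha g|\le Ch^{s-|\alpha|}$ for $|\alpha|<r$ within distance $\sqrt d\,h$ of $x$. The integral of $(f-f_0)^2$ over any cube of side at most $h$ is at most $C\log n/n$. Suppose $\|g\|_s\le C$ and $g=f-f_0$ on a cube of side $ch$ within distance $Ch$ of $x$. Then $g$ is small near $x$ by (4.1).

(i) Let $x\in\Gamma$. If $|\tau(x')-\tau_0(x')|\le h$, there is such a cube above both graphs and another below both. So $f_+-f_{0+}$, $f_--f_{0-}$ and $D-D_0$ are small near $x$.

Otherwise a ball of radius $ch$ about $x$ misses $\Gamma_0$ and contains such a cube on each side of $\Gamma$. Then $f_+$ and $f_-$ differ from the same piece of $f_0$ by small functions, so $D$ is small near $x$.

(ii) The second claim follows from (4.1) with $B=Q$. Likewise $|f(x)-f_0(x)|\le C\epsilon$ if $x$ is above both graphs or below both. By symmetry, it remains to treat $\tau(x')<x_d\le\tau_0(x')$, where $f-f_0=f_+-f_{0-}$.

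If $\tau_0(x')-\tau(x')>b$, a cube of side $cb$ lies between the graphs within distance $Cb$ of $x$. Then (4.1) gives the bound $C(b^s+b^{-d/2}\sqrt{\log n/n})\le Cb^{\nu+1}$.

If not, the first case of (i) applies at $(x',\tau(x'))$. The function $\partial_d^{\nu-1}D(x',\cdot)$ then vanishes at $\tau(x')$, is $O(h^{s-\nu+1})$ at $\tau_0(x')$, and has a Lipschitz derivative. It is therefore $O(b^2+h^{s-\nu+1})$ in between. Integrating $\nu-1$ times from $\tau(x')$ gives $|D(x)|\le C(b^{\nu+1}+\epsilon)$. Finally, $f_+-f_{0-}=D+O(\epsilon)$.

(iii) By (A.3), $D$ cannot be small near a point of $\Gamma$, so the first case of (i) always holds. Between $\tau(x')$ and $\tau_0(x')$, the function $\partial_d^{\nu-1}D(x',\cdot)$ has derivative at least $\Delta_*/2$ and changes by $O(\eta)$. Thus $|\tau-\tau_0|\le C\eta$. Between the graphs, $|D|\le C\eta^\nu\le C\epsilon$. $\square$

The next lemma approximates all of $\mathcal F(f_0)$ by linear functions of one bounded map, although $\Gamma$ varies with $f$.

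**Lemma 4.3.** *Let $s>d/2$. For each $f_0$ and $Q$ there is a Borel map $\Psi$ from $Q$ into the unit ball of a Euclidean space with the following property. For every $f\in\mathcal F(f_0)$, some vector $a$ satisfies*
$$|a|^2+n\int_Q(f-f_0-\langle a,\Psi\rangle)^2\le C(\log n)^2K_Q,\qquad K_Q=e_Q^2+\epsilon^2+A^2N^\beta1\{\Gamma\cap Q\ne\emptyset\}.$$

*Proof.* For $F$ on $(0,1)^d$, let $\delta_v^rF$ be the $r$th difference with step $v$. Put $\omega(F,t)=\sup_{|v|\le t}\|\delta_v^rF\|_2$, the norm being taken where the difference is defined.

A *patch* consists of a Borel set $U\subset Q$, a $C^1$ map $\phi$ on $(0,1)^d$ whose image contains $U$, and a Borel right inverse $\phi^{-1}$ on $U$. We first construct at most $C$ patches, depending only on $f_0$ and $Q$, with the following property. For every $f\in\mathcal F(f_0)$, some of them partition $Q$, and on each of these
$$f=q+F\circ\phi^{-1},$$
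where $q$ is a polynomial of degree less than $r$ and $|F|\le C\epsilon$. In addition, for $t\le1$, one of the following holds:
$$|\det\phi'|\le Ch^d,\qquad\omega(F,t)\le C\epsilon t^s;\tag{4.2}$$
$$|\det\phi'|\le C\eta h^{d-1},\qquad\omega(F,t)\le C(\epsilon t^s+At^{\nu+1/2}).\tag{4.3}$$
Case (4.3) will occur only if $\Gamma$ meets $Q$.

Let $q_\pm$ be the Taylor polynomials of $f_\pm$ at the centre of $Q$. If $U$ lies on one side of $\Gamma$, then (4.2) holds with $\phi$ the affine map onto $Q$ and $F=(f_\pm-q_\pm)\circ\phi$. We include the patch $U=Q$, and may now suppose that $\Gamma$ meets $Q$. On the patches covering $\Gamma$ we take
$$q=q_-,\qquad F=\big(f_--q_-+D\,1\{x_d>\tau(x')\}\big)\circ\phi.$$
By (A.2),
$$|D(x)|\le C|x_d-\tau(x')|^\nu.\tag{4.4}$$

*Step 1: patches for $\mathcal F_\nu^+$.* The implicit function theorem, applied to $\partial_d^{\nu-1}D$, gives $\|\tau\|_{s-\nu+1}\le C$, and likewise for $\tau_0$. Let $p$ be the Taylor polynomial of $\tau_0$ on the base $x_Q'+h(0,1)^{d-1}$ of $Q$. On this base, Lemma 4.2(iii) gives $|\tau-p|<C_2\eta$. The analogue of (4.1) then gives $|\nabla(\tau-p)|\le C\eta/h$. Put
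$$\phi(z)=\big(x',\ p(x')+C_2\eta(2z_d-1)\big),\qquad x'=x_Q'+hz'.$$
Divide $Q$ into its parts above, below and inside the image of $\phi$. The first two lie on one side of $\Gamma$.

On the third, $|\det\phi'|=2C_2\eta h^{d-1}$, and $|F|\le C\epsilon$ by (4.4). The map $\phi$ is an affine map with Lipschitz constant $O(h)$, followed by a polynomial map with bounded coefficients. Hence $|\delta_v^r(g\circ\phi)|\le C\epsilon|v|^s$ whenever $\|g\|_s\le C$.

In the coordinates $z$, the surface $\Gamma$ is a graph with bounded Lipschitz constant. The points $z$ for which the segment $[z,z+rv]$ meets it thus form a set of measure $O(|v|)$. On such segments $|D\circ\phi|\le C(\eta|v|)^\nu$ by (4.4). This proves (4.3).

*Step 2: patches for $\mathcal F_\nu$.* Let $P_0$ be the Taylor polynomial of $D_0$ at the centre of $Q$. By Lemma 4.2(i), $|D-P|<C_3\epsilon$ on $Q$ for $P=0$ or for $P=P_0$. We include the following patches for both choices.

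The components of $\{x\in Q:|P|\ge C_3\epsilon\}$ are patches with the affine map. For the correct $P$ they miss $\Gamma$. We cover the rest of $Q$ by applying (F.2) to $P/(C_3\epsilon)$, after rescaling $Q$ to the unit cube, and we make the images disjoint. These maps satisfy $|\det\phi'|\le Ch^d$ and $\|P\circ\phi\|_s\le C\epsilon$.

By (4.1), the rescaled functions $D-P$ and $f_--q_-$ have $\|\cdot\|_s$-norm $O(\epsilon)$. So do $H=D\circ\phi$ and $(f_--q_-)\circ\phi$. Hence $|F|\le C\epsilon$, and it remains to bound the differences of $H\cdot(1\{x_d>\tau(x')\}\circ\phi)$ on segments that meet $\phi^{-1}(\Gamma)$.

Fix a line parallel to $v$, let $t=|v|$, and regard $H$ as a function on the part of this line inside the cube. Let $z_1<\dots<z_m$ be a maximal $t$-separated subset of $\phi^{-1}(\Gamma)$ on the line. Each segment in question lies within $(r+1)t$ of some $z_i$. By (4.4), $H^{(j)}(z_i)=0$ for $j<\nu$.

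If $m<r$, put $l_i=1$. Otherwise let $l_i\ge t$ be the length of an interval spanned by $r$ consecutive points, $z_i$ among them. By Rolle's theorem, each of $H,H',\dots,H^{(r-1)}$ has a zero in this interval. In either case $|H^{(\nu)}|\le C\epsilon\,l_i^{s-\nu}$ within $(r+1)t$ of $z_i$, and so $|H|\le C\epsilon\,l_i^{s-\nu}t^\nu$ there.

Since $\sum_il_i\le C$ and $2(s-\nu)\ge1$, the squared differences on these segments have integral at most
$$C\epsilon^2t^{2\nu+1}\sum_il_i^{2(s-\nu)}\le C\epsilon^2t^{2\nu+1}.$$
Integrating over the lines proves (4.3).

*Step 3: the map $\Psi$.* Fix a patch. The span of $f_0$ and the polynomials of degree less than $r$, restricted to $U$, has bounded dimension. Take an Auerbach basis of it for the supremum norm on $U$. Its elements are bounded by one, and the coefficients of $q-f_0$ are at most $\sup_U|q-f_0|\le e_Q+C\epsilon$.

Let $F_j$ be the $L_2$-projection of $F$ on piecewise polynomials of degree less than $r$ over dyadic cubes of side $2^{-j}$, and put $F_{-1}=0$. Whitney's inequality gives $\|F-F_j\|_2\le C\omega(F,2^{-j})$ (DeVore and Popov, 1988).

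Let $\Psi_j$ list the translated and dilated copies of a fixed orthonormal polynomial basis, each supported on one dyadic cube and normalized to have squared integral $2^{-jd}$. Then $|\Psi_j|\le C$, and $F_j-F_{j-1}=\langle a_j,\Psi_j\rangle$ with $|a_j|^2=2^{jd}\|F_j-F_{j-1}\|_2^2$.

In case (4.3), choose $J\le\log_2n$ with $2^{Jd}\asymp N$. The area formula gives $n\int_U\{(F-F_J)\circ\phi^{-1}\}^2\le CN\|F-F_J\|_2^2$. As $2s>d$,
$$\sum_{j\le J}|a_j|^2+N\|F-F_J\|_2^2\le C\sum_{j=0}^J2^{jd}\big(\epsilon^22^{-2js}+A^22^{-j(2\nu+1)}\big)\le C(\epsilon^2+A^2N^\beta\log n).$$
In case (4.2), the same holds with $nh^d$ in place of $N$ and with $A=0$.

Let $\Psi$ list, for all patches, the Auerbach basis and the maps $\Psi_j\circ\phi^{-1}$, $j\le\log_2n$, each extended by zero off $U$. Then $|\Psi|^2\le C\log n$. Normalizing $\Psi$ completes the proof. $\square$

We also need a Gaussian coupling that is accurate in each direction. Its proof adapts the Ornstein–Uhlenbeck interpolation of Bonis (2020). For the Euclidean norm, compare Eldan, Mikulincer and Zhai (2020).

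**Lemma 4.4.** *Let $\xi$ be a Poisson process on the unit ball of a Euclidean space, with intensity measure $\lambda$ of mass at most $n$. Put $S=\int x\,d(\xi-\lambda)$ and $\Sigma=\int xx^Td\lambda$. Then $S$ can be coupled with $G\sim\mathcal N(0,\Sigma)$ so that $E\langle a,S-G\rangle^2\le C(\log n)^2|a|^2$ for all $a$, with $C$ absolute.*

*Proof.* Let $Z$ be standard normal and independent of $S$. Define
$$B_t=\exp\{-t(I+\Sigma)^{-1/2}\},\qquad R_t=I+(I-B_t^2)\Sigma,\qquad Y_t=B_tS+R_t^{1/2}Z.$$
With $b_x=R_t^{-1/2}B_tx$, so that $|b_x|\le1$, put
$$V_t=\int\dot B_tx\,\big\{e^{\langle b_x,Z\rangle-|b_x|^2/2}-1-\langle b_x,Z\rangle\big\}\,\lambda(dx).$$
Write $\psi(z)=e^z-1-z$. Differentiating the characteristic function and then applying the Gaussian shift formula, we get
$$\frac d{dt}Ee^{i\langle u,Y_t\rangle}=Ee^{i\langle u,Y_t\rangle}\int i\langle u,\dot B_tx\rangle\,\psi(i\langle u,B_tx\rangle)\,\lambda(dx)=E\big[i\langle u,V_t\rangle e^{i\langle u,Y_t\rangle}\big].$$
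The laws of $Y_t$ thus solve the continuity equation with velocity $v_t(y)=E(V_t\mid Y_t=y)$.

Let $w(x)=\langle a,\dot B_tx\rangle$, so that $\int w^2d\lambda\le|a|^2$. Using $0\le\psi(z)\le z^2$ on $[-1,1]$ and $2|w(x)w(y)|\le w(x)^2+w(y)^2$,
$$E\langle a,V_t\rangle^2=\iint w(x)w(y)\psi(\langle b_x,b_y\rangle)\,\lambda(dx)\lambda(dy)\le|a|^2\,\|\Sigma^{1/2}R_t^{-1}B_t^2\|_{\rm op}^2.$$
For an eigenvalue $\sigma\le n$ of $\Sigma$, put $q=\sqrt{1+\sigma}$. The corresponding eigenvalue of the last matrix is
$$\frac{\sqrt\sigma}{1+q^2(e^{2t/q}-1)}\le\min\Big\{\sqrt n,\ \frac1{2t}\Big\}.$$

Take $T=\sqrt{1+n}\,\log n$. By the superposition principle (Ambrosio, Gigli and Savaré, 2008, Theorem 8.2.1), a weakly continuous solution of the continuity equation with square-integrable velocity is the family of marginals of a random path satisfying $\dot y_t=v_t(y_t)$. The inequalities of Jensen and Minkowski give $\|\langle a,y_T-y_0\rangle\|_2\le C|a|\log n$.

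Finally, $Y_0-S=Z$. Also $\|\langle a,Y_T-\Sigma^{1/2}Z\rangle\|_2\le2|a|$, because $B_T^2\Sigma\preceq I$. Gluing these three couplings proves the lemma. $\square$

The remaining lemmas serve the lower bound. As in Brown and Zhang (1998), we compare Bayes values. Consider a subfamily of $\mathcal F$ indexed by $(\theta_1,\dots,\theta_M)$. Suppose that, apart from an independent ancillary part, $\mathcal P_n$ and $\mathcal G_n$ are each a product of $M$ copies of a one-cube experiment with parameter $\theta$. Fix a prior for $\theta$, a set of actions $a$, and a reward with $|R(a,\theta)|\le\sqrt M/2$.

We say that the subfamily has *gap* $\gamma>0$ if the following two conditions hold in one cube.

- Some rule based on the Poisson data has $ER=V$ and $ER^2\le C$.
- Every rule based on the Gaussian data has $ER\le V-\gamma$.

**Lemma 4.5.** *If a subfamily has gap $\gamma$, then for each $p\ge2$,*
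$$\mathcal L(\mathcal P_n,\mathcal G_n)\ge c_p\min(1,\sqrt M\gamma)^{p/(p-1)}.$$
*If $M\gamma^2\to\infty$, the distance tends to $1$.*

*Proof.* Give the $\theta_i$ independent priors, put $t=M^{-1/2}$, and define
$$U=\prod_{i=1}^M\frac{1+tR(a_i,\theta_i)}{1+tV}.$$
Apply the Poisson rule in each cube. The factors are independent, lie in $[1/3,3]$, and have mean one and variance $O(1/M)$. Hence $EU=1$, $EU^p\le C_p$ and $\log U=O_p(1)$.

Given the Gaussian data, the $\theta_i$ are independent, so a Bayes rule maximizes each posterior factor separately. Every Gaussian rule therefore has $EU\le\exp(-2\sqrt M\gamma/3)$.

The utility $\min(U/T,1)$ takes values in $[0,1]$, so
$$T\,\mathcal L(\mathcal P_n,\mathcal G_n)\ge1-C_pT^{1-p}-\exp(-2\sqrt M\gamma/3).$$
For the first claim, let $T$ be a large multiple of $\min(1,\sqrt M\gamma)^{-1/(p-1)}$. For the second, let $T=\exp(-\sqrt M\gamma/3)$. The expected utility then tends to one for the Poisson rule, and to zero uniformly over Gaussian rules. $\square$

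In the next two lemmas $h=n^{-1/(2s+d)}$. Let
$$f^\circ(x)=c_\nu+\frac{(x_d-1/2)_+^\nu}{4\,\nu!},$$
where $c_\nu\in[7/8,1]$ makes $f^\circ$ a density. Its two pieces have norm at most $5/4$, and its jump size is $1/4$.

**Lemma 4.6.** *The class $\mathcal F_\nu^+$ has a subfamily with gap $\gamma$ such that $M\gamma^2\asymp h^{2s-d}$.*

*Proof.* Take $M\asymp h^{-d}$ disjoint cubes $x_i+h(0,1)^d$ in $\{x_d<1/4\}$. Let $v$ be smooth and compactly supported in $(0,1)^d$, with small norm, $\int v=0$ and $\int v^3>0$. With $m=c_\nu nh^d$, consider
$$f=f^\circ+c_\nu m^{-1/2}\sum_i\theta_i\,v\big((x-x_i)/h\big),\qquad\theta_i\in\{0,1\}.$$
These densities belong to $\mathcal F_\nu^+$. Use the uniform prior, actions $0\le a\le M^{1/4}/4$, and rewards $R(a,1)=2a$ and $R(a,0)=-a^2$. If $Z$ is the likelihood ratio in one cube, then
$$2ER=E_0Z^2-E_0(Z-a)^2.\tag{4.5}$$
For Poisson data, $\log E_0Z^2=\int v^2$. For Gaussian data,
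$$\log E_0Z^2=4m\int\big(\sqrt{1+m^{-1/2}v}-1\big)^2=\int v^2-\frac1{2\sqrt m}\int v^3+O(1/m).$$
Each moment of the Poisson likelihood ratio is bounded in $n$. With $a=\min(Z,M^{1/4}/4)$, the last term of (4.5) is therefore $O(M^{-p})$ for every $p$. This gives a gap $\gamma\asymp m^{-1/2}\asymp h^s$. $\square$

The last lemma gives the obstruction caused by the discontinuity.

**Lemma 4.7.** *Let $d>2\nu+1$. Put $\rho=1$ if $\mathcal F=\mathcal F_\nu$, and $\rho=h^{s-1}$ if $\nu=1$ and $\mathcal F=\mathcal F_1^+$. With $N=n\rho h^d$, the class $\mathcal F$ has a subfamily with gap $\gamma$ such that*
$$M\gamma^2\asymp h^{1-d}\rho\,N^{-(2\nu+1)/d}.$$

*Proof.* In both cases $N$ is a positive power of $n$, $\sqrt N h^s=\sqrt\rho$, and $\rho N\ge1$.

*Step 1: the subfamily.* Take $M\asymp h^{1-d}$ disjoint cubes $x_i+h(-1,1)^d$ centred on the plane $x_d=1/2$, with local coordinates $y=(x-x_i)/h$. Choose smooth functions with compact support in the relevant open cubes as follows:

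- $\chi(y')$ equals one on $[-1/2,1/2]^{d-1}$;
- $\zeta(y_d)$ equals one on $[-1/2,1/2]$;
- $\zeta_1(y)$ has integral one and is supported in $\{y_d<-1/2\}$.

For $\theta\in[-c_1,c_1]^d$ put $\sigma_\theta(y')=\chi(y')(\theta_d+\theta'\cdot y')$, where $c_1$ is so small that $|\sigma_\theta|\le1/4$. Define
$$g_\theta(y)=\zeta(y_d)\big\{(y_d/\rho-\sigma_\theta(y'))_+^\nu-(y_d/\rho)_+^\nu\big\}-m(\theta)\zeta_1(y),$$
where $m(\theta)$ makes $\int g_\theta=0$. Since $\rho=1$ or $\nu=1$, the function $m$ is a polynomial with bounded coefficients, and $m(0)=0$.

For $\mathcal F_\nu$, take the density $f_*=c_*+\mu h^s\zeta(y_d)(y_d)_+^\nu$, with $\mu>0$ small. For $\mathcal F_1^+$, take $f_*=f^\circ$ and $\mu=1/4$, and let $c_*$ be the constant term of $f^\circ$. In the $i$th cube, add $\mu h^sg_{\theta_i}$ to $f_*$.

The resulting density has its discontinuity on $y_d=\rho\sigma_{\theta_i}(y')$ in the $i$th cube, and on $y_d=0$ elsewhere. In the two cases, respectively,
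$$D=\mu h^s\zeta(y_d)(y_d-\sigma_{\theta_i})^\nu,\qquad D=\tfrac14\big\{x_d-\tfrac12-h^s\zeta(y_d)\sigma_{\theta_i}\big\}.$$
It thus belongs to $\mathcal F$ when $c_1$, and in the first case $\mu$, is small enough.

Work in one cube, and put $z=(y',y_d/\rho)$. On $B=\{z\in[-1/2,1/2]^d\}$, the Poisson intensity is
$$N\{c_*+\mu h^su_\theta(z)\}\le2N,\qquad u_\theta(z)=(z_d-\theta_d-\theta'\cdot z')_+^\nu.\tag{4.6}$$
The Gaussian likelihood ratio relative to $f_*$ is $\mathcal E(v_\theta)$, where, in the coordinates $y$,
$$\mathcal E(v)=\exp\{W(v)-\|v\|_2^2/2\},\qquad v_\theta=2h^{-s}\big(\sqrt{f_*+\mu h^sg_\theta}-\sqrt{f_*}\big).$$
Let the prior have a smooth density $\pi$ with compact support in $(-c_1,c_1)^d$.

*Step 2: regularity of the Gaussian likelihood.* Put $\Lambda(\theta)=\pi(\theta)\mathcal E(\sqrt3v_\theta)$, and let $E_*$ denote Gaussian expectation under $f_*$. Split $\sqrt3v_\theta=v_\theta^{(1)}+v_\theta^{(2)}$ into its parts outside and inside the slab $|y_d|\le\rho/4$. Regard both as $L_2$-valued functions of $\theta_d$.

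The first part has bounded derivatives of every order. The second is supported on a set of measure $O(\rho)$ and has pointwise bounded derivatives up to order $\nu$. When $\theta_d$ moves by $t$, its $\nu$th derivative changes by $O(t)$, except on the set swept by the surface, which has measure $O(\rho t)$. Its Hölder norm of order $\nu+1/2$ is therefore $O(\sqrt\rho)$.

As a map into $L_2$, $\mathcal E$ has derivatives of every order that are bounded on bounded sets, because its $j$th chaos term has norm $\|v\|_2^j/\sqrt{j!}$. Write
$$\Lambda=\pi\,\mathcal E(v^{(1)})+\pi\,\mathcal E(v^{(1)})\{\mathcal E(v^{(2)})-1\},$$
where the two random factors in the last term are independent. The first term has bounded derivatives of every order. By the chain and product rules, the second has Hölder norm $O(\sqrt\rho)$ of order $\nu+1/2$. Hence the $d$th differences in $\theta_d$ satisfy
$$\int E_*|\delta_t^d\Lambda|^2\,d\theta\le C(t^{2d}+\rho t^{2\nu+1}),\qquad0<t\le1.$$

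Let $k=\lceil(KN)^{1/d}\rceil$, with $K\ge1$ chosen below, and put $\gamma_0=\sqrt\rho\,k^{-\nu-1/2}$. Then $k^{-d}\le\rho$, so $k^{-2d}\le\gamma_0^2$. Plancherel's identity, averaged over $0<t<1/k$, gives
$$E_*\iint\min(1,|\omega|/k)^{2d}\,|\hat\Lambda(\xi,\omega)|^2\,d\xi\,d\omega\le C\gamma_0^2.\tag{4.7}$$

Choose a smooth $\varphi$, supported in $[-1,1]$, with vanishing moments of all orders below $2d$ and with $\int t_+^\nu\varphi(t)\,dt=1$. This is possible because $t_+^\nu$ is not a polynomial. Put
$$w_\theta(z)=\sqrt k\,\varphi\big(k(z_d-\theta_d-\theta'\cdot z')\big),\qquad\tilde w(z)=\int w_\theta(z)\Lambda(\theta)\,d\theta.$$
The Fourier transform of $\tilde w$ in $z_d$ is $k^{-1/2}\hat\varphi(\omega/k)\hat\Lambda(\omega z',\omega)$. Substituting $\xi=\omega z'$ and using (4.7), we obtain
$$\int_{\mathbb R^d}E_*\tilde w^2\,dz=\frac{k^{-d}}{2\pi}E_*\iint|\hat\varphi(\omega/k)|^2|\omega/k|^{1-d}|\hat\Lambda|^2\,d\xi\,d\omega\le C_4\gamma_0^2k^{-d},$$
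with $C_4$ independent of $K$. Fourier arguments of this kind come from geometric discrepancy; compare Beck (1985).

For an integer $l\ge1$, define the nonrandom set
$$G=\{z\in B:E_*\tilde w(z)^2\le lC_4\gamma_0^2k^{-d}\}.$$
By Markov's inequality, $|B\setminus G|\le1/l$.

*Step 3: the decision problem and its Gaussian value.* Define
$$R(a,\theta)=N^{-1/2}\int_G\{a(z)-c_*N\}\,w_\theta(z)\,dz.$$
The actions are the functions $a\ge0$ on $B$ satisfying
$$\int_Ba^{4/3}\le7N(kl)^{d/3},\qquad\sup_\theta|R(a,\theta)|\le\sqrt M/2.\tag{4.8}$$
The constant $c_*N$ is an action, with reward zero.

Let $\bar w(z)=\int w_\theta(z)\mathcal E(v_\theta)\pi(\theta)\,d\theta$. The Ornstein–Uhlenbeck operator with correlation $1/\sqrt3$ sends $\mathcal E(\sqrt3v)$ to $\mathcal E(v)$, and is a contraction from $L_2$ to $L_4$ (Nelson, 1973). Hence $E_*\bar w(z)^4\le\{E_*\tilde w(z)^2\}^2$. By Hölder's inequality, every Gaussian rule satisfies
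$$ER=N^{-1/2}E_*\int_G(a-c_*N)\,\bar w\le C_lN^{1/4}k^{d/4}\cdot\gamma_0k^{-d/2}\le C_lK^{-1/4}\gamma_0,\tag{4.9}$$
where $C_l$ does not depend on $K$.

*Step 4: a Poisson rule.* Divide $B$ into cells of side $1/(kl)$. Let $\hat a$ be the cell count divided by the cell volume, and let $\Pi$ denote averaging over cells. By (4.6),
$$ER(\hat a,\theta)=\mu\sqrt\rho\int\pi(\theta)\int_Gw_\theta\,\Pi u_\theta\,dz\,d\theta.$$
We have $\int_Bw_\theta u_\theta\,dz=k^{-\nu-1/2}$. On the support of $w_\theta$, we have $u_\theta\le k^{-\nu}$ and $|\Pi u_\theta-u_\theta|\le Ck^{-\nu}/l$. Moreover, $\int|w_\theta(z)|\pi(\theta)\,d\theta\le Ck^{-1/2}$ for every $z$. Since $|B\setminus G|\le1/l$, it follows that
$$ER(\hat a,\theta)\ge\mu\gamma_0(1-C/l).$$
Fix $l$ so that this is at least $\mu\gamma_0/2$. Then fix $K$ so that (4.9) is at most $\mu\gamma_0/8$.

It remains to enforce (4.8). The cell means are at most $2$, so the sum of the squared counts has mean at most $6N$ and variance $O(N)$. The first constraint therefore fails with probability $O(1/N)$.

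Under any true parameter and for any $\theta$, the variable $R(\hat a,\theta)$ is a constant plus a Poisson integral. Its mean and variance are bounded, and its jumps are at most $C\sqrt{k/N}\le C$. Bernstein's inequality gives $P\{|R(\hat a,\theta)|>x\}\le Ce^{-cx}$. Under the first constraint, $R(\hat a,\cdot)$ is $n^C$-Lipschitz. Since $M$ grows like a power of $n$, a union bound over a grid shows that (4.8) fails with total probability $O(1/N)$.

On that event, use the action $c_*N$. This changes the mean reward by $O(\log n/N)$. The change is $o(\gamma_0)$, because $\gamma_0\ge cN^{-1/2-(2\nu+1)/(2d)}$ and $d>2\nu+1$. The resulting rule has $ER^2\le C$, and the subfamily has gap $\gamma=\mu\gamma_0/4$. $\square$

**Proof of Theorem 2.2.** *Upper bounds.* We return to the notation of Lemmas 4.1–4.3. Following Nussbaum (1996), we couple the likelihoods locally and then globalize.

Fix $f_0$, and let $\ell=\lceil(\log n)^3\rceil$ and $m=n/(2\ell)$. By sufficiency, $\mathcal P_{n/2}$ and $\mathcal G_{n/2}$ are equivalent to products of $\ell$ independent experiments of size $m$ on each block. In one factor, let $d\lambda=mf_0\,dx$ on $Q$. For $f\in\mathcal F(f_0)$, put
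$$u=f/f_0-1,\qquad u_1=\log(1+u),\qquad u_2=2(\sqrt{1+u}-1).$$
Under $f_0$, the two log-likelihood ratios are
$$\Lambda_P=\int u_1\,d(\xi-\lambda)-\int(u-u_1)\,d\lambda,\qquad\Lambda_G=W_\lambda(u_2)-\frac12\int u_2^2\,d\lambda,$$
where $\xi$ is a Poisson process with intensity $\lambda$ and $W_\lambda$ is white noise with variance measure $\lambda$.

We have $\int u^2d\lambda\le C(\log n)^{-2}$ and $|u|\le Ce_Q$, and $e_Q\le n^{-c}$ by Lemma 4.2. Also $|u_j-u|\le Cu^2$ for $j=1,2$, and the nonrandom terms differ by at most $C\int|u|^3d\lambda\le Ce_Q$.

Use Lemma 4.4 to couple the integrals of $\Psi/(Lf_0)$ against $\xi-\lambda$ and $W_\lambda$. Extend this, through conditional distributions, to a coupling of $\xi$ and $W_\lambda$. It does not depend on $f$. By Lemma 4.3,
$$E(\Lambda_P-\Lambda_G)^2\le C(\log n)^4K_Q.$$

For $t=1+\log n$, both $Ee^{t\Lambda_P}$ and $Ee^{t\Lambda_G}$ are at most $\exp(Ct^2\int u^2d\lambda)\le C$. Treating the event $\max(\Lambda_P,\Lambda_G)>1$ separately, we get
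$$E(e^{\Lambda_P/2}-e^{\Lambda_G/2})^2\le C(\log n)^4K_Q+C/n\le C(\log n)^4K_Q.$$

Couple the factors independently. Squared Hellinger distances are subadditive over products. When two likelihood processes are defined on one probability space, the supremum over $f$ of their Hellinger distance bounds the Le Cam distance (Nussbaum, 1996, Section 2). At most $Ch^{1-d}$ blocks meet $\Gamma\cup\Gamma_0$. By Lemma 4.2, the squared distance between $\mathcal P_{n/2}$ and $\mathcal G_{n/2}$ over $\mathcal F(f_0)$ is therefore at most
$$C(\log n)^7\big\{h^{2s-d}+h^{1-d}A^2N^\beta+h^{1-d}b^{2\nu+2}\big\},\tag{4.10}$$
and the last term is absent for $\mathcal F_\nu^+$.

To globalize, pass from $\mathcal P_{n/2}\otimes\mathcal P_{n/2}$ to $\mathcal P_{n/2}\otimes\mathcal G_{n/2}$ and then to $\mathcal G_{n/2}\otimes\mathcal G_{n/2}$, or in the reverse order. At each step compute $\hat f$ from the factor that is kept, and apply the kernel for $\mathcal F(\hat f)$ to the other factor. By Lemma 4.1, (4.10) also bounds $\mathcal L_n(\mathcal F)^2$, with a larger constant.

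Up to powers of $\log n$, the last term in (4.10) is $h^{\kappa'}$. For $\mathcal F_\nu$, the condition $\kappa>0$ gives $(4\nu+2)s>d(d-1)$, and hence $\kappa'>0$. The middle term is, up to logarithms, $h^e$ with
$$e=\begin{cases}2s(1-\beta)-d+1,&\mathcal F=\mathcal F_\nu,\\ 2\nu(s-\nu+1)-(s+\nu)\beta-d+1,&\mathcal F=\mathcal F_\nu^+.\end{cases}$$
If $\beta=0$, then $e>2s-d$. If $\beta>0$ and the class is $\mathcal F_\nu$ or $\mathcal F_1^+$, then $e$ is the second entry in (2.1). For $\mathcal F_\nu^+$ with $\nu\ge2$, the inequality $d<2s$ gives $\beta\le(s-\nu)/s$, so
$$e-(2s-d)=(2\nu-2)(s-\nu)+1-(s+\nu)\beta>0.$$
This proves the upper bounds.

*Lower bounds.* This part does not use $\kappa>0$. The second entry in (2.1) can be the smaller one only if $d>2\nu+1$. In that case it is the exponent of $h$ in Lemma 4.7, where $N=h^{-2s}$ for $\mathcal F_\nu$ and $N=h^{-s-1}$ for $\mathcal F_1^+$. Thus Lemma 4.6 or Lemma 4.7 always supplies a subfamily with
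$$M\gamma^2\ge cn^{-\kappa/(2s+d)}.\tag{4.11}$$
Apply Lemma 4.5 with $p$ arbitrarily large. Replacing $\mathcal P_n$ by $\mathcal D_n$ costs $O\{(\log n/n)^{s/(2s+d)}\}$ by Lemma 4.1. This is negligible because $\kappa\le2s-d$. $\square$

**Proof of Theorem 2.1.** Let $\nu\ge1$. If $\kappa>0$, Theorem 2.2 gives equivalence. Otherwise we combine (4.11) with Lemmas 4.1 and 4.5. They show that the distance has a positive lower limit when $\kappa=0$, and tends to $1$ when $\kappa<0$. This proves (i)–(iii) and the final assertion.

For (iv), let $f_0$ equal $7/8$ for $x_d\le1/2$ and $9/8$ elsewhere. Obtain $f_1$ by moving the jump to $1/2-1/n$ and renormalizing. Both densities lie in $\mathcal F_0^+$. For their likelihood ratio $Z$, the quantity $\log E_0Z^2$ tends to $1/14$ in $\mathcal D_n$, and to $8-\sqrt{63}<1/14$ in $\mathcal G_n$.

In $\mathcal D_n$, $E_0Z^3$ is bounded. By (4.5), the decision problem of Lemma 4.6, with actions in a sufficiently large fixed interval, has Bayes values in the two experiments that differ by at least a positive constant. Its rewards are bounded, so (iv) follows. $\square$
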